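# A Short Proof that TRACY<sup>not</sup> is Sound and Complete for Terminating Candidate Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** TRACY<sup>not</sup> learns normal logic programs by turning negated subgoals into new examples. Bergadano, Gunetti, Nicosia and Ruffo showed that, when the candidate clauses form a terminating program, it outputs only programs that fit the examples, and finds one whenever the hypothesis space contains one. We make their procedure and its termination hypothesis explicit, and derive both claims from one elementary lemma about Prolog runs. For soundness, a wrong answer on an example would contain a shorter wrong answer on another. For completeness, any solution indicates a safe alternative at each choice point.

## 1 Introduction

Negation as failure makes learning nonmonotonic: a new clause can destroy an old proof. The system TRACY<sup>not</sup> [2], an extension of TRACY [1], copes with this by skipping negative literals and recording, as further examples, what the skipping has assumed. The main result of [2] is that this strategy solves the following problem exactly.

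The input consists of two finite sets of normal clauses, the *candidate clauses* CC and the *background knowledge* BK, and of finitely many *given examples*, which are atoms labelled positive or negative. A *program* is a subset of CC, and is executed by Prolog together with BK.

**Definition 1** *A program is a* solution *if it derives every given positive example (it is complete) and no given negative example (it is consistent).*

**Definition 2** *A learner is* sound *if everything it outputs is a solution. It is* complete *if it outputs a solution whenever one exists.*

The only proof we know that TRACY<sup>not</sup> has these properties is the one in [2]. It uses two lemmas to pass between two notions of derivation. It then introduces "essential" sets of negative literals and a third lemma, on the consistency of the intermediate programs. Our proof, under the same hypothesis of terminating candidate clauses, needs neither essential sets nor any analysis of what the intermediate programs derive. It runs only the output, for soundness, and a fixed solution, for completeness.

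The ingredients are classical. Our lemma unfolds Clark's negation as failure rule [3], and induction on the nesting of successes and failures is standard for SLDNF resolution [7]. Alternating between goals to be proved and proofs to be defeated goes back to Eshghi and Kowalski [5], and abduction underlies later learners such as LAP [6] and TAL [4]. The overall pattern is that of analytic tableaux [8], where a finished open branch yields a model and a model selects an open branch. Our contribution is the application of these ideas to TRACY<sup>not</sup>. No result of these papers, or of [2], is assumed.

Section 2 recalls the procedure and section 3 illustrates it. Section 4 contains the proof. Section 5 compares it with the original one and comments on the termination hypothesis.

## 2 Review of the TRACY<sup>not</sup> Algorithm

Goals are identified up to renaming of variables, and the leftmost literal is always selected.

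**Definition 3** *A* tn-step *resolves the selected literal with a clause of CC ∪ BK if the literal is positive, and deletes it if it is negative. A* tn-derivation *of an atom a is a sequence d of tn-steps from a to the empty goal. We write C(d) for the set of clauses outside BK that d uses, and N(d) for the set of atoms q such that d deletes the literal "not q".*

The atom q is recorded as it stands when selected.¹ The learner maintains a program P and two sets E⁺ and E⁻, which initially hold the given positive and negative examples.

```
P ← ∅
while one of these steps is pending, perform one:

  Cover, for an e ∈ E⁺ not yet covered:
      choose a tn-derivation d of e
      P ← P ∪ C(d);  E⁻ ← E⁻ ∪ N(d);  mark e covered

  Block, for a tn-derivation d of some e ∈ E⁻,
         with C(d) ⊆ P and not yet blocked:
      choose q ∈ N(d)
      E⁺ ← E⁺ ∪ {q};  mark d blocked

output P
```

Each `choose` is a backtracking point. If it has no alternative left, the learner returns to the previous one and undoes all changes made since then. Pending steps may be taken in any order.

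This is the procedure of [2, section 5], with two details taken from the worked example given there. Block adds one negated atom and keeps the others as alternatives (steps 2(c) and 3 of that example), and a blocked derivation is not treated again (step 4).

In [2], CC is assumed to be a terminating program, which is enforced by making recursive calls descend in a well-order. We state this as follows.

**Definition 4** *CC is* terminating *if no given example starts an infinite chain of goals in which each move is a tn-step or replaces a goal "not q, …" by the goal q.*

By König's lemma, the chains starting from a given example then form a finite tree. A Prolog execution of that example, with any program, traverses part of this tree. Moreover, every added example is a node of one of these trees, with all its tn-steps below it. Hence:

- **(T1)** Every program halts on every given example.
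- **(T2)** Only finitely many atoms can become examples, and the tn-steps from each of them form a finite tree.

These are the guarantees that [2, sections 2 and 5] draws from its hypothesis. We use nothing else, so the theorems hold for any notion of termination that provides them.

¹ In [2] the computed answer substitution is applied to q. This makes no difference when q is ground at selection, as SLDNF resolution requires. Our proof does not need groundness.

## 3 Example

Let BK be empty, let p(a) be positive and p(b) negative, and let CC consist of:

```
c1 = p(X) :- not q(X), not r(X).
c2 = q(X).
c3 = r(b).
```

1. Covering p(a) gives P = {c1}, and makes q(a) and r(a) negative examples.
2. Now p(b) has a tn-derivation to be blocked. The learner first makes q(b) positive, and covers it with c2.
3. The negative example q(a) now has a tn-derivation with no negated atom. This cannot be blocked, so the learner backtracks.
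4. It makes r(b) positive instead, and covers it with c3. No step is pending, and it outputs {c1, c3}, which is the only solution.

## 4 Soundness and Completeness of TRACY<sup>not</sup>

The *run* of a program H on an atom a is the Prolog execution of the query a with H ∪ BK. We say that H *succeeds* on a if the run finds an answer, at which point it stops, and that H *fails* on a if the run ends without one.

On selecting "not q", a run calls the run of H on q. It deletes the literal if that run fails, and backtracks if that run succeeds. The length of a run includes the lengths of the runs it calls.

**Lemma 1** *Let H be a program and a an atom.*

1. *If H succeeds on a, then some tn-derivation d of a has C(d) ⊆ H, and H fails, with a shorter run, on every q ∈ N(d).*
2. *If H fails on a, then for every tn-derivation d of a with C(d) ⊆ H, the program H succeeds, with a shorter run, on some q ∈ N(d).*

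**Proof:** (1) Take for d the branch on which the answer was found. Each of its negative literals was deleted after a failing call.

(2) A failing run tries every matching clause of H ∪ BK at every goal it reaches. So it follows d, but is stopped before the empty goal. Only a literal "not q" whose call succeeds can stop it.

In both cases the runs on q are proper parts of the run on a. ∎

**Theorem 1** *If CC is terminating, then TRACY<sup>not</sup> is sound.*

**Proof:** Let P, E⁺ and E⁻ have their values at the moment of output. Call an atom e *wrong* if e ∈ E⁺ and P fails on e, or if e ∈ E⁻ and P succeeds on e. Suppose that wrong atoms exist, and take one, e, with the shortest run.

- Suppose e ∈ E⁺ and P fails on e. The derivation d chosen to cover e has C(d) ⊆ P and N(d) ⊆ E⁻. By lemma 1(2), some q ∈ N(d) is wrong and has a shorter run.
- Suppose e ∈ E⁻ and P succeeds on e. Take d from lemma 1(1). No step is pending, so d was blocked and some q ∈ N(d) is in E⁺. This q is wrong and has a shorter run.

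Both cases contradict the choice of e, so no atom is wrong. By (T1), P halts on the given examples, and it is therefore a solution. ∎

**Theorem 2** *If CC is terminating, then TRACY<sup>not</sup> is complete.*

**Proof:** Along a branch of the search, each example is covered at most once and each tn-derivation is blocked at most once. By (T2), the search tree is therefore finite, and the alternatives at each node are computed in finite time.

Fix a solution H. Say that a state *agrees* with H if P ⊆ H, and H succeeds on all of E⁺ and fails on all of E⁻. The initial state agrees with H, by definition 1 and (T1). In an agreeing state, any pending step has an alternative that preserves agreement:

- for Cover, choose the derivation d provided by lemma 1(1);
- for Block, we have C(d) ⊆ P ⊆ H, so choose the atom q provided by lemma 1(2).

These choices define a branch that never meets a dead end. Being finite, it ends in an output. Backtracking reaches this output unless it finds another one first, and by theorem 1 either is a solution. ∎

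## 5 Discussion and Conclusion

*Comparison with the original proof.* The soundness proof in [2] starts from the claim that the final program admits no tn-derivation of a negative example. Read literally, this is too strong. In section 3 the only solution admits a tn-derivation of p(b), and the same happens in the intersection example of [2]. What holds is that every such derivation has been blocked, and comparing the lengths of runs turns this weaker fact into soundness.

For completeness, the intermediate programs are awkward objects because they may derive negative examples, as {c1} does in section 3. The proof of theorem 2 only needs them to be subsets of H. This also shows that every solution contains a possible output, so exhaustive backtracking finds every solution that is minimal under inclusion.

*The termination hypothesis.* The hypothesis must apply to the learner's own derivations, and (T1) alone is not enough. Let BK contain the fact `q`, let CC contain `p :- not q, p` followed by the fact `p`, and let p be the only example, labelled positive. Every program halts on p, and a solution exists. Yet a depth-first search for a tn-derivation of p loops in the first clause. Some condition such as (T2) is thus unavoidable, both here and in [2].

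*Bookkeeping.* The proofs tolerate the usual variations in the loop. A positive example may be covered anew each time Block inserts it, since a branch has only finitely many Block steps. Also, if a pending example has a tn-derivation d with C(d) ⊆ P and N(d) = ∅, the learner may commit to d, as happens in step 4 of the example in [2]. Such a step changes none of P, E⁺ and E⁻, and so preserves agreement with every solution.

In conclusion, Cover and Block mirror the two halves of lemma 1. Applied to the output, that lemma gives soundness. Applied to a solution, it gives completeness.
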